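# The price of correct exposure bounds in large minimum variance portfolios

Claude

*Autonomous unpublished manuscript*

## Summary

A minimum variance portfolio of $p$ assets built by nonlinear shrinkage is known to share an exposure bound of order $p^{-1/2}$ with its theoretical counterpart. We ask whether a tighter bound, or any other convex constraint that the theoretical portfolio satisfies, can always be imposed on an estimated portfolio without loss. It cannot, and we find the exact worst-case price. The data are $n$ self-normalized returns, with $p/n\to c$, from a driftless diffusion whose covolatility is a deterministic scalar function times a matrix with bounded condition number. If $c<1$, any portfolio rule can be made to satisfy the constraint, using a slowly diverging number of extra returns, while its expected out-of-sample variance grows asymptotically by a factor of at most $(2-c)^2/\{4(1-c)\}$. No smaller factor is valid for all condition numbers, even if the constraint only bans short sales and the theoretical weights are nearly equal. If $c\geqslant1$, no finite factor is valid for all condition numbers.

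*Some key words*: Convex constraint; Data splitting; High dimension; Integrated covariance; Maximum exposure bound; Minimax risk.

## 1. Introduction

Portfolios estimated from intraday returns are seldom traded without limits on individual positions. Building on Zheng & Li (2011) and Lam (2016), Lam et al. (2017) proposed a nonlinear shrinkage estimator of a large integrated covariance matrix. They showed that the largest absolute weight, or maximum exposure, of the resulting minimum variance portfolio obeys the same bound of order $p^{-1/2}$ as that of the theoretical portfolio. A well-diversified portfolio, however, has weights of order $p^{-1}$. Suppose that the theoretical portfolio is known to be diversified in this stronger sense, or to have no short positions. Can we demand the same of the estimated portfolio at no cost?

There are reasons to expect so. Jagannathan & Ma (2003) explained why even incorrect weight constraints can reduce the risk of a portfolio built from a sample covariance matrix, and Fan et al. (2012) gave risk bounds under gross exposure constraints. Moreover, under a known quadratic loss, projection onto a closed convex set containing the target never harms an estimator. In portfolio allocation, though, the loss is defined by the unknown covariance matrix, so this projection is unavailable.

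The closest negative results are of two kinds. The first concerns particular estimators: least squares can deteriorate when a correct constraint is tightened (Al-Ghattas, 2026), and projection in a metric other than that of the loss can increase risk (Freyberger & Kappenberg, 2026). The second concerns distribution-free regression, where predictors confined to a ball can have worse rates than nonlinear predictors (Shamir, 2015; Vaškevičius & Zhivotovskiy, 2023). These separations rest on specially constructed non-Gaussian distributions. We know of no earlier result giving the exact cost of a correct constraint, over all procedures, in a Gaussian model with dimension proportional to sample size.

In this paper we show that, in the model of Lam et al. (2017) with $p/n\to c<1$, the worst-case cost is multiplication of the variance by

$$
\Gamma(c)=\frac{(2-c)^2}{4(1-c)}=1+\frac{c^2}{4(1-c)}. \tag{1}
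$$

The upper bound covers every rule and every correct closed convex constraint. It allows the constrained rule a number of extra returns that may diverge arbitrarily slowly. The lower bound approaches (1) as the permitted condition number grows, and covers every rule whose short positions are $o(p^{-1/2})$. We also give an example in which the shrinkage portfolio takes a short position of order $p^{-1/2}$ although the theoretical weights are nearly equal.

## 2. Framework and methodology

### 2·1. *Integrated covariance matrix and self-normalized returns*

Let the $p$-dimensional log-price follow

$$
\mathrm dX_t=\gamma_t\Lambda\,\mathrm dW_t\quad(0\leqslant t\leqslant1),
$$

where $W_t$ is a standard Brownian motion and $\Phi=\Lambda\Lambda^{\mathrm T}$ has trace $p$. The integrated covariance matrix is $\Sigma_p=(\int_0^1\gamma_t^2\,\mathrm dt)\Phi$. The following assumptions hold throughout.

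*Assumption* 1. The scalar function $\gamma_t$ is deterministic and bounded away from zero and infinity. The observation times $\tau_{n,0}<\cdots<\tau_{n,n}$ are independent of $W$.

*Assumption* 2. For a constant $\kappa$, $\operatorname{Cond}(\Phi)=\lambda_{\max}(\Phi)/\lambda_{\min}(\Phi)\leqslant\kappa$.

The eigenvalues of $\Phi$ then lie in $[\kappa^{-1},\kappa]$. With $\Delta X_\ell=X_{\tau_{n,\ell}}-X_{\tau_{n,\ell-1}}$, the self-normalized returns $r_\ell=p^{1/2}\Delta X_\ell/\|\Delta X_\ell\|$ are independent copies of $p^{1/2}x/\|x\|$, where $x\sim N(0,\Phi)$. Here $\|\cdot\|$ is the Euclidean or operator norm. We write $\|x\|_A^2=x^{\mathrm T}Ax$, $\|x\|_{\max}=\max_i|x_i|$, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### 2·2. *Portfolio rules and correct constraints*

A portfolio is a point of $\mathcal W=\{w:1_p^{\mathrm T}w=1\}$, and its actual risk is $R(w)=(w^{\mathrm T}\Sigma_pw)^{1/2}$. The theoretical minimum variance portfolio is $w_\Phi=\Phi^{-1}1_p/(1_p^{\mathrm T}\Phi^{-1}1_p)$. A rule $\hat w$ is a measurable, possibly randomized, map from the self-normalized returns to $\mathcal W$. Since $(w-w_\Phi)^{\mathrm T}\Phi w_\Phi=0$ for $w\in\mathcal W$, the relative excess variance of a rule is

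$$
\operatorname{Exc}(\hat w,\Phi)=\frac{E\{R^2(\hat w)\}}{R^2(w_\Phi)}-1=\frac{E\|\hat w-w_\Phi\|_\Phi^2}{\|w_\Phi\|_\Phi^2}.
$$

One example is the rule of Lam et al. (2017). The returns are split $M$ times, independently of their values, into parts of sizes $m$ and $n-m$. Let $\tilde\Phi_1^{(j)}$ and $\tilde\Phi_2^{(j)}$ be the averages of $r_\ell r_\ell^{\mathrm T}$ over the two parts of the $j$th split, and let $P^{(j)}$ hold the eigenvectors of $\tilde\Phi_1^{(j)}$. The shrinkage portfolio is $w_{\hat\Phi}$, where

$$
\hat\Phi=\frac1M\sum_{j=1}^MP^{(j)}\operatorname{diag}(P^{(j)\mathrm T}\tilde\Phi_2^{(j)}P^{(j)})P^{(j)\mathrm T}. \tag{2}
$$

A constraint is a nonempty closed convex set $K\subset\mathcal W$. It is correct for $\Phi$ if $w_\Phi\in K$. Examples are the ban on short sales, exposure caps $\|w\|_{\max}\leqslant b_p$, and

$$
K_\delta=\{w\in\mathcal W:\ |pw_i-1|\leqslant\delta\ \ (i=1,\ldots,p)\}\quad(0<\delta<1).
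$$

The cap $b_p=(\kappa/p)^{1/2}$ costs nothing. Indeed, if $\|\hat w\|^2>\kappa/p$, then $\|\hat w\|_\Phi^2>\lambda_{\max}(\Phi)/p\geqslant\|1_p/p\|_\Phi^2$, so it is better to replace $\hat w$ by equal weights. Our question concerns tighter constraints.

### 2·3. *Projection by repeated data splitting*

Let $\hat w$ be any rule based on $n-k$ returns, and fix $\theta\in[0,1]$. We imitate the projection of $\theta\hat w$ onto $K$ in the norm $\|\cdot\|_\Phi$ by $k$ projected gradient steps. Each step estimates the gradient from one held-out return and averages over the choice of that return.

For $I\subset\{1,\ldots,n\}$ with $|I|\geqslant n-k$, let $a_I$ be the average of $\theta\hat w$ over all ordered selections of $n-k$ distinct returns indexed by $I$, and over any randomization. Let $\Pi_K$ be Euclidean projection onto $K$, and put $\eta=k^{-1/2}$. Set $u_I=\Pi_K(0)$ if $|I|=n-k$. For larger sets define

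$$
\bar u_I=\frac1{|I|}\sum_{i\in I}u_{I\setminus i},\qquad
g_I=\frac1{|I|}\sum_{i\in I}r_ir_i^{\mathrm T}(u_{I\setminus i}-a_{I\setminus i}),\qquad
u_I=\Pi_K(\bar u_I-\eta g_I).
$$

The constrained rule is

$$
\tilde w=\frac1k\sum_{j=n-k+1}^n\bar u_{\{1,\ldots,j\}}. \tag{3}
$$

It takes values in $K$ and requires no knowledge of $\Phi$, $\kappa$ or $\gamma_t$. Averaged projected stochastic gradient methods are standard (Nemirovski et al., 2009). A gradient estimated from a single return, however, has relative mean squared error of order $p$. The recursion over subsets reduces this to about $p/n$.

## 3. Asymptotic theory

We begin with the error in the estimated gradient. Proofs are in the Appendix.

LEMMA 1. *Let $j\geqslant p\geqslant17$, and let $f$ be a symmetric, square-integrable, $\mathbb R^p$-valued function of $j-1$ returns. Put $b_i=f(r_\ell:\ell\leqslant j,\ \ell\ne i)$, $\bar b=j^{-1}\sum_ib_i$ and $g=j^{-1}\sum_ir_ir_i^{\mathrm T}b_i$. Under Assumptions 1 and 2, with $C$ depending only on $\kappa$,*

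$$
E\|g-\Phi\bar b\|_{\Phi^{-1}}^2\leqslant\Big(\frac pj+Cp^{-1/2}\Big)E\|\bar b\|_\Phi^2+C\,E\|b_1-\bar b\|^2.
$$

This is related in form to stability bounds for crossvalidation (Kale et al., 2011) and to the second-order Stein formula (Bellec & Zhang, 2021). The coefficient of the last term is free of $p$, and that term is offset by the variance removed when the $b_i$ are averaged. We therefore need no stability assumption on $\hat w$.

THEOREM 1. *Let Assumptions 1 and 2 hold, and let $c_n=p/n\in[c_0,1-c_0]$ for some $c_0>0$. There is a constant $C$, depending only on $\kappa$ and $c_0$, such that the following holds when $C\leqslant k\leqslant n^{1/2}$. For every rule $\hat w$ based on $n-k$ returns, every constraint $K$ and every $\Phi$ for which $K$ is correct, the rule (3) satisfies*

$$
1+\operatorname{Exc}(\tilde w,\Phi)\leqslant(1+Ck^{-1/2})\left\{1+\frac{(1-\theta)^2+\theta^2\operatorname{Exc}(\hat w,\Phi)}{1-c_n}\right\}. \tag{4}
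$$

*In particular, for $\theta=1-c_n/2$,*

$$
E\{R^2(\tilde w)\}\leqslant(1+Ck^{-1/2})\,\Gamma(c_n)\,E\{R^2(\hat w)\}. \tag{5}
$$

Suppose that $\hat w$ has excess variance at most $\varepsilon$ over some class of matrices. If $\theta=1/(1+\varepsilon)$, $k\to\infty$ and $c_n\to c$, then (4) bounds the limiting excess variance of $\tilde w$ over that class by

$$
L^*(\varepsilon,c)=\frac{\varepsilon}{(1+\varepsilon)(1-c)}.
$$

Put $L^*(\varepsilon,c)=\infty$ for $c\geqslant1$. The next theorem shows that this bound cannot be improved. We say that a sequence of rules has small short positions if $\min_i\hat w_i\geqslant-s_pp^{-1/2}$ for some nonrandom $s_p\to0$.

THEOREM 2. *Let Assumption 1 hold and $p/n\to c\in(0,\infty)$. Fix $\delta\in(0,1)$ and $\varepsilon>0$, with $\varepsilon<c/(1-c)$ if $c<1$, and fix $L<L^*(\varepsilon,c)$. There are a constant $\kappa$ and classes $\mathcal C_p$ of matrices satisfying Assumption 2, determined by $(c,\delta,\varepsilon,L)$, such that:*

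(i) *$w_\Phi\in K_\delta$ for every $\Phi\in\mathcal C_p$;*

(ii) *some sequence of rules satisfies $\limsup_p\sup_{\Phi\in\mathcal C_p}\operatorname{Exc}(\hat w,\Phi)\leqslant\varepsilon$;*

(iii) *every sequence of rules with small short positions satisfies $\liminf_p\sup_{\Phi\in\mathcal C_p}\operatorname{Exc}(\hat w,\Phi)\geqslant L$.*

The range of $\varepsilon$ is the relevant one, since $c/(1-c)$ is the limiting excess variance of the unregularized sample portfolio for Gaussian data (El Karoui, 2013).

In the classes we construct, the equally weighted portfolio can be hedged either by a diversified basket or, imperfectly, by shorting one asset. An investor who knows the basket has no use for the second hedge. An investor who must estimate the basket does best by combining the two, and the constraint forbids this.

To compare the best rules with and without a constraint, let

$$
V_n(\mathcal C,K)=\inf_{\hat w}\sup_{\Phi\in\mathcal C}\{1+\operatorname{Exc}(\hat w,\Phi)\},
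$$

where the infimum is over $K$-valued rules based on $n$ returns.

COROLLARY 1. *Let Assumption 1 hold, $p/n\to c\in(0,\infty)$, and $k\to\infty$ with $k\leqslant n^{1/2}$. Then*

$$
\sup\ \limsup_{p\to\infty}\frac{V_n(\mathcal C_p,K_p)}{V_{n-k}(\mathcal C_p,\mathcal W)}=
\begin{cases}\Gamma(c),&c<1,\\ \infty,&c\geqslant1,\end{cases}
$$

*where the supremum is over sequences of classes $\mathcal C_p$ with bounded condition numbers and constraints $K_p$ that are correct throughout $\mathcal C_p$. The value is unchanged if $K_p$ is fixed to be the ban on short sales, or an exposure cap with $(1+\delta)/p\leqslant b_p=o(p^{-1/2})$ for some $\delta>0$.*

Together with § 2·2, this identifies $p^{-1/2}$ as the critical order for exposure caps. The cap $(\kappa/p)^{1/2}$ is free, whereas the caps of smaller order in Corollary 1 are, in the worst case, as costly as any correct convex constraint.

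The extra returns matter for only a few sample sizes. The sequence $V_n(\mathcal C,\mathcal W)$ is nonincreasing in $n$, and equal weighting shows that it lies in $[1,\kappa]$. Hence $V_{n-k}(\mathcal C,\mathcal W)-V_n(\mathcal C,\mathcal W)$ exceeds $k^{-1/2}$ for at most $\kappa k^{3/2}$ values of $n$, however large $p$ is. For all other $n$ covered by Theorem 1, (5) gives, with a larger $C$,

$$
V_n(\mathcal C,K)\leqslant(1+Ck^{-1/2})\,\Gamma(c_n)\,V_n(\mathcal C,\mathcal W).
$$

We have not shown that the exceptional sample sizes are absent.

Finally, the shrinkage portfolio itself need not inherit a tighter bound from the theoretical portfolio.

THEOREM 3. *Let Assumption 1 hold, $p/n\to c\in(0,1)$ and $\delta\in(0,1)$. In (2), let $M$ be fixed and $m$ be nonrandom, with $m/n\to1$ and $n-m\geqslant n^{1/2}$. There are matrices $\Phi$ with bounded condition number and $w_\Phi\in K_\delta$, and a constant $d>0$, such that the last weight of $w_{\hat\Phi}$ is below $-dp^{-1/2}$ with probability tending to one.*

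## 4. Implications for portfolio allocation

The factor (1) is the Kantorovich constant $(1+q)^2/(4q)$ at $q=1/(1-c)$. It equals 1·021, 1·125 and 3·025 at $c=$ 0·25, 0·5 and 0·9. For small $c$, a correct constraint need cost only about $c^2/4$ in relative variance, an order less than the estimation error of the sample portfolio. The cost can be substantial only when the training window is short.

For illustration, Lam et al. (2017) studied 154 stocks with about 125 returns per week. For their two-, four- and six-week windows, (1) corresponds to variance increases of about 25%, 3% and 1%. These are worst-case asymptotic values within the model, and not estimates for those data.

Our results do not determine the exact price at a fixed $\kappa$, and Assumption 2 excludes pervasive factors. Also, the recursion in § 2·3 visits of the order of $n^k$ subsets for fixed $k$. It establishes what is statistically attainable, and a fast version remains to be found.

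## Appendix

Constants $C$ may change from line to line. For a standard normal vector $z$ and fixed $q\geqslant2$, we use the bound

$$
E|z^{\mathrm T}Bz-\operatorname{tr}B|^q\leqslant C_q\|B\|_{\mathrm F}^q \tag{A1}
$$

(Bai & Silverstein, 2010, Lemma B.26).

### *Proof of Lemma* 1

Let $\xi_i=\Phi^{-1/2}r_i$. Each is distributed as $\xi=s^{-1/2}z$, where $s=z^{\mathrm T}\Phi z/p$. By (A1), $E(s-1)^4\leqslant Cp^{-2}$. Since $s\geqslant\|z\|^2/(\kappa p)$ and $p\geqslant17$, we also have $E(s^{-8})\leqslant C$. By the Cauchy–Schwarz inequality, $s^{-1}-1$ and $s^{-2}-1$ have second moments at most $C/p$.

Put $\Psi=E(\xi\xi^{\mathrm T})$. For every unit vector $y$,

$$
|y^{\mathrm T}\Psi y-1|=|E\{(y^{\mathrm T}z)^2(s^{-1}-1)\}|\leqslant Cp^{-1/2}, \tag{A2}
$$

$$
E\{\|\xi\|^2(y^{\mathrm T}\xi)^2\}=p+2+E\{\|z\|^2(y^{\mathrm T}z)^2(s^{-2}-1)\}\leqslant p+Cp^{1/2}. \tag{A3}
$$

Moreover, $\xi^{\mathrm T}B\xi-\operatorname{tr}B=s^{-1}\{z^{\mathrm T}Bz-\operatorname{tr}B+(1-s)\operatorname{tr}B\}$ and $|\operatorname{tr}B|\leqslant p^{1/2}\|B\|_{\mathrm F}$. Hence

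$$
\operatorname{var}(\xi^{\mathrm T}B\xi)\leqslant C\|B\|_{\mathrm F}^2. \tag{A4}
$$

Write $y_i=\Phi^{1/2}b_i$, $\bar y=\Phi^{1/2}\bar b$, $N_i=\xi_i\xi_i^{\mathrm T}-\Psi$ and $V=E\|y_1-\bar y\|^2$. Then

$$
\Phi^{-1/2}(g-\Phi\bar b)=\frac1j\sum_{i=1}^jN_iy_i+(\Psi-I_p)\bar y. \tag{A5}
$$

Exchangeability gives $E\|y_1\|^2=E\|\bar y\|^2+V$. Since $y_1$ is independent of $\xi_1$, (A3) yields

$$
E\|N_1y_1\|^2\leqslant E\|\xi_1\xi_1^{\mathrm T}y_1\|^2\leqslant(p+Cp^{1/2})(E\|\bar y\|^2+V).
$$

For the cross terms, let a prime denote conditioning on $r_3,\ldots,r_j$. Conditionally, $y_1$ is a function of $r_2$, and $y_2$ is the same function of $r_1$. For coordinates $a,b,d$, define $T_{abd}=E'(y_{1,a}N_{2,bd})$. Independence of $r_1$ and $r_2$ gives

$$
E'(y_1^{\mathrm T}N_1N_2y_2)=\sum_{a,b,d}T_{abd}T_{dab}\leqslant\sum_{a,b,d}T_{abd}^2.
$$

For the matrix $T_a=(T_{abd})_{b,d}$, (A4) gives

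$$
\|T_a\|_{\mathrm F}^2=\operatorname{cov}'(y_{1,a},\xi_2^{\mathrm T}T_a\xi_2)\leqslant C\{\operatorname{var}'(y_{1,a})\}^{1/2}\|T_a\|_{\mathrm F}.
$$

Thus $\sum_a\|T_a\|_{\mathrm F}^2\leqslant C\sum_a\operatorname{var}'(y_{1,a})=(C/2)E'\|y_1-y_2\|^2$. As $E\|y_1-y_2\|^2\leqslant4V$, each cross term has expectation at most $CV$. Using $j\geqslant p$, we obtain

$$
E\Big\|\frac1j\sum_iN_iy_i\Big\|^2\leqslant\Big(\frac pj+Cp^{-1/2}\Big)E\|\bar y\|^2+CV.
$$

Now apply $\|x+x'\|^2\leqslant(1+p^{-1/2})\|x\|^2+(1+p^{1/2})\|x'\|^2$ to (A5), and use (A2) and $V\leqslant\kappa E\|b_1-\bar b\|^2$. □

### *Proof of Theorem* 1

We may suppose that $\operatorname{Exc}(\hat w,\Phi)<\infty$. Put $w=w_\Phi$, $\rho=\|w\|_\Phi^2$ and $B=(1-\theta)^2+\theta^2\operatorname{Exc}(\hat w,\Phi)$. By Jensen's inequality and the orthogonality in § 2·2,

$$
E\|a_I-w\|_\Phi^2\leqslant E\|\theta\hat w-w\|_\Phi^2=\rho B. \tag{A6}
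$$

Both $a_I$ and, by induction, $u_I$ are symmetric functions of $(r_i)_{i\in I}$ whose form depends only on $|I|$. They are square-integrable because the $r_i$ are bounded.

For $I=\{1,\ldots,j\}$, put $F_j=E\|u_I-w\|^2$ and $Q_j=E\|a_I-w\|^2$. For $j>n-k$, also put

$$
D_j=\bar u_I-w,\qquad \bar b=\bar u_I-a_I,\qquad U_j=E\|u_{I\setminus1}-\bar u_I\|^2.
$$

The vectors $\bar u_I$ and $a_I$ are the averages over $i\in I$ of $u_{I\setminus i}$ and $a_{I\setminus i}$. Hence

$$
E\|D_j\|^2=F_{j-1}-U_j,\qquad E\|a_{I\setminus1}-a_I\|^2=Q_{j-1}-Q_j. \tag{A7}
$$

Let $Z_j=U_j+Q_{j-1}-Q_j$. Since $C\leqslant k\leqslant n^{1/2}$, taking $C$ large ensures that $n-k\geqslant p\geqslant17$. Lemma 1 then gives

$$
E\|g_I-\Phi\bar b\|_{\Phi^{-1}}^2\leqslant c'E\|\bar b\|_\Phi^2+CZ_j, \tag{A8}
$$

where $c'=p/(n-k)+Cp^{-1/2}$ satisfies $c_0\leqslant c'\leqslant c_n+C\eta$.

Because $D_j-\bar b=a_I-w$,

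$$
2\bar b^{\mathrm T}\Phi D_j=\|\bar b\|_\Phi^2+\|D_j\|_\Phi^2-\|a_I-w\|_\Phi^2.
$$

In addition,

$$
2(g_I-\Phi\bar b)^{\mathrm T}D_j\geqslant-c'\|D_j\|_\Phi^2-\|g_I-\Phi\bar b\|_{\Phi^{-1}}^2/c'.
$$

Add these relations, take expectations, and use (A6) and (A8). The terms in $E\|\bar b\|_\Phi^2$ cancel, leaving

$$
2E(g_I^{\mathrm T}D_j)\geqslant(1-c')E\|D_j\|_\Phi^2-\rho B-CZ_j. \tag{A9}
$$

From (A6) and (A8) we also have $E\|g_I\|^2\leqslant C(E\|D_j\|_\Phi^2+\rho B+Z_j)$.

Since $w\in K$, projection gives $\|u_I-w\|\leqslant\|D_j-\eta g_I\|$. With (A7) and (A9), this yields

$$
F_j\leqslant F_{j-1}-U_j-\eta(1-c_n-C\eta)E\|D_j\|_\Phi^2+\eta(1+C\eta)\rho B+C\eta Z_j.
$$

For $k$ large enough, $C\eta\leqslant\min\{1,c_0/2\}$, so that $-U_j+C\eta Z_j\leqslant Q_{j-1}-Q_j$. Sum over $j$ and divide by $k\eta=1/\eta$ to get

$$
(1-c_n-C\eta)\frac1k\sum_{j=n-k+1}^nE\|D_j\|_\Phi^2\leqslant(1+C\eta)\rho B+\eta(F_{n-k}+Q_{n-k}).
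$$

Here $F_{n-k}=\|\Pi_K(0)-w\|^2\leqslant\|w\|^2\leqslant\kappa\rho$ and $Q_{n-k}\leqslant\kappa\rho B$. By convexity, the average on the left is at least $E\|\tilde w-w\|_\Phi^2=\rho\operatorname{Exc}(\tilde w,\Phi)$. This proves (4). For $\theta=1-c_n/2$ we have $1-c_n+(1-\theta)^2=\theta^2$ and $\theta^2/(1-c_n)=\Gamma(c_n)$, which gives (5). □

### *Proof of Theorem* 2

*Construction.* Let $e_p$ be the last coordinate vector, and define the orthonormal vectors

$$
v=p^{-1/2}1_p,\qquad e=(1-1/p)^{-1/2}(e_p-1_p/p).
$$

Their orthogonal complement is $H=\{x:x_p=0,\ 1_p^{\mathrm T}x=0\}$. Every portfolio has a unique representation

$$
p^{1/2}w=v-te-u\quad(t\in\mathbb R,\ u\in H),\qquad p^{1/2}w_p=p^{-1/2}-t(1-1/p)^{1/2}. \tag{A10}
$$

Set $\omega=\varepsilon/\{c(1+\varepsilon)\}$ if $c<1$, and $\omega=\varepsilon/(1+\varepsilon)$ otherwise. In both cases $0<\omega<1$. For $\sigma_1>0$, to be chosen later, put

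$$
\sigma_2^2=\frac{\omega\sigma_1^2}{1-\omega},\qquad \nu^2=(\sigma_1^{-2}+\sigma_2^{-2})^{-1}=\omega\sigma_1^2.
$$

For $\beta\in H$ with $\|\beta\|_{\max}\leqslant\delta p^{-1/2}$, let $\Sigma_\beta$ be the covariance matrix of

$$
x=z+(\beta^{\mathrm T}z+\sigma_1\zeta_1)v+(\beta^{\mathrm T}z+\sigma_2\zeta_2)e,
$$

where $z$ is standard normal on $H$, and $\zeta_1$ and $\zeta_2$ are standard normal variables, all independent.

Let $\mathcal C_p$ consist of the matrices $\Phi=p\Sigma_\beta/\operatorname{tr}\Sigma_\beta$. Since $\|\beta\|\leqslant1$, the map $(z,\zeta_1,\zeta_2)\mapsto x$ and its inverse have norms bounded in terms of $\sigma_1$ and $\sigma_2$, so Assumption 2 holds. We may take $r_\ell=p^{1/2}x_\ell/\|x_\ell\|$ for independent copies $x_\ell$ of $x$. In the coordinates (A10),

$$
p\,w^{\mathrm T}\Sigma_\beta w=\sigma_1^2+t^2\sigma_2^2+\|(1-t)\beta-u\|^2. \tag{A11}
$$

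The minimum, $\sigma_1^2$, occurs at $t=0$ and $u=\beta$. Hence $pw_\Phi=1_p-p^{1/2}\beta$, which proves (i).

*An unconstrained rule.* If $c\geqslant1$, take $t=1$ and $u=0$. The excess variance is $\sigma_2^2/\sigma_1^2=\varepsilon$.

If $c<1$, regress $\{\omega v+(1-\omega)e\}^{\mathrm T}r_\ell$ on $\Pi_Hr_\ell$ by least squares. In an orthonormal basis of $H$, the error in estimating $\beta$ is $(Z^{\mathrm T}GZ)^{-1}Z^{\mathrm T}G\zeta$. Here $Z$ is the $n\times(p-2)$ standard normal matrix with rows $z_\ell^{\mathrm T}$, $\zeta\sim N(0,\nu^2I_n)$ is independent of $Z$, and $G=\operatorname{diag}(p/\|x_\ell\|^2)$.

As $\operatorname{tr}\Sigma_\beta=p+O(1)$ and $\|\Sigma_\beta\|=O(1)$, (A1) with $q=4$ and a union bound show that

$$
\max_{\ell\leqslant n}\big|p/\|x_\ell\|^2-1\big|\to0 \tag{A12}
$$

in probability, uniformly in $\beta$. The extreme singular values of $n^{-1/2}Z$ tend to $1\pm c^{1/2}$ (Bai & Silverstein, 2010, Ch. 5). Replacing $G$ by $I_n$ therefore changes the error by $o_{\mathrm p}(1)$ in norm. The squared norm of the unweighted error is distributed as $\nu^2\chi^2_{p-2}/\chi^2_{n-p+3}$, and so tends in probability to $\nu^2c/(1-c)$.

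Let $\hat\beta$ be the projection of the least squares estimate onto the unit ball of $H$. Projection does not increase the error and makes it bounded, so

$$
\limsup_p\sup_\beta E\|\hat\beta-\beta\|^2\leqslant\nu^2c/(1-c).
$$

Take $t=c(1-\omega)/(1-c\omega)$ and $u=(1-t)\hat\beta$. By (A11), the limiting excess variance is at most

$$
t^2\frac{\omega}{1-\omega}+(1-t)^2\frac{c\omega}{1-c}=\frac{c\omega}{1-c\omega}=\varepsilon.
$$

This proves (ii) for every choice of $\sigma_1$.

*Rules with small short positions.* We allow the rule to see the $x_\ell$ themselves. By (A10), its coordinate $t$ is at most a nonrandom $t_p\to0$. For large $p$, put $\hat\beta=u/(1-t)$. Then (A11) gives

$$
\operatorname{Exc}(\hat w,\Phi)\geqslant(1-t_p)^2\sigma_1^{-2}E\|\hat\beta-\beta\|^2. \tag{A13}
$$

Let $h=\delta/(2p^{1/2})$. Draw $\alpha_1,\ldots,\alpha_{p-1}$ independently from the density $h^{-1}\cos^2\{\pi x/(2h)\}$ on $[-h,h]$, whose Fisher information is $J=\pi^2/h^2=4\pi^2p/\delta^2$. Regard $H$ as a subspace of $\mathbb R^{p-1}$, and put $\beta=\Pi_H\alpha$. Then $\|\beta\|_{\max}\leqslant2h$, so this defines a prior on $\mathcal C_p$.

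The law of the $z_\ell$ does not involve $\alpha$. Given them, the remaining data follow a Gaussian linear model in $\alpha$, with information matrix $\mathcal I=\nu^{-2}\sum_\ell z_\ell z_\ell^{\mathrm T}$. The matrix van Trees inequality (Van Trees, 1968; Gill & Levit, 1995) states that the Bayes mean squared error matrix of any estimator of $\alpha$ is at least $(\mathcal I+JI_{p-1})^{-1}$ in the positive-semidefinite order. Apply it to $\hat\beta$ and take the trace over $H$, which contains the range of $\mathcal I$. This gives

$$
\sup_\beta E\|\hat\beta-\beta\|^2\geqslant E\operatorname{tr}\{(\nu^{-2}Z^{\mathrm T}Z+JI_{p-2})^{-1}\}.
$$

The empirical spectral distribution of $Z^{\mathrm T}Z/n$ converges almost surely to the Marčenko–Pastur law $\mu_c$ with ratio $c$ (Bai & Silverstein, 2010, Ch. 3). By (A13) and bounded convergence,

$$
\liminf_p\sup_{\Phi\in\mathcal C_p}\operatorname{Exc}(\hat w,\Phi)\geqslant c\omega\int\frac{\mathrm d\mu_c(x)}{x+4\pi^2c\nu^2/\delta^2}.
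$$

The integral of $1/x$ under $\mu_c$ is $1/(1-c)$ for $c<1$ and is infinite for $c\geqslant1$. As $\sigma_1\downarrow0$, the right-hand side therefore increases to $L^*(\varepsilon,c)$. Fixing $\sigma_1$ small enough proves (iii). □

### *Proof of Corollary* 1

For $c<1$, the upper bound follows by applying (5) to a rule that nearly attains $V_{n-k}(\mathcal C_p,\mathcal W)$.

For the lower bound, each of the named constraints contains $K_\delta$ for some $\delta\in(0,1)$ and forces small short positions. Apply Theorem 2(ii) with $n-k$ returns and Theorem 2(iii) with $n$ returns. The classes are the same in both cases, since $p/(n-k)\to c$. The lower limit of the ratio is then at least $(1+L)/(1+\varepsilon)$. If $c\geqslant1$, let $L\to\infty$. If $c<1$, take $\varepsilon=c/(2-c)$ and let $L\uparrow L^*(\varepsilon,c)=c/\{2(1-c)\}$; the bound tends to $\Gamma(c)$. □

### *Proof of Theorem* 3

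Take $v$, $e$ and $H$ as in (A10), and a unit vector $h\in H$ with $\|h\|_{\max}\leqslant2p^{-1/2}$. Put $a=\min(\delta,c^{1/2})/2$, $b=(c-a^2)^{1/2}$ and $f=c^{-1/2}(av+be)$. Define

$$
\Sigma^{-1}=I_p+c^{1/2}(fh^{\mathrm T}+hf^{\mathrm T}),\qquad \Phi=p\Sigma/\operatorname{tr}\Sigma.
$$

Then $p^{1/2}w_\Phi=v+ah$, so $w_\Phi\in K_\delta$. Also $\|\Phi-\Sigma\|\to0$. The only eigenvalues of $\Sigma$ different from one are $\lambda_\pm=(1\mp c^{1/2})^{-1}$, with eigenvectors $f_\pm=2^{-1/2}(f\mp h)$. They satisfy $\lambda_+>1+c^{1/2}$ and $1-c^{1/2}<\lambda_-<1$.

Let $S$ be the uncentred sample covariance matrix of $m$ independent $N(0,\Sigma)$ vectors, with eigenvalues $l_1\geqslant\cdots\geqslant l_p$ and eigenvectors $q_i$. We use two known facts.

First, $l_1\to l^*>(1+c^{1/2})^2$ and $l_2\to(1+c^{1/2})^2$ (Baik & Silverstein, 2006).

Second, for a nonrandom unit eigenvector $y$ of $\Sigma$ with a fixed eigenvalue, the measure $\sum_i(q_i^{\mathrm T}y)^2\delta_{l_i}$ converges weakly in probability. The limit has no atoms, except for one of mass $\varrho>0$ at $l^*$ when $y=f_+$ (Noiry, 2021, Corollary 4 and Proposition 4).

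Both facts survive a perturbation of $S$ of vanishing norm, by Weyl's inequality and the resolvent identity. The argument for (A12) shows that each $\tilde\Phi_1^{(j)}$ is such a perturbation. Fix a split, and now let $q_i$ denote the eigenvectors of $\tilde\Phi_1^{(j)}$, with $q_1^{\mathrm T}f_+\geqslant0$. In probability,

$$
q_1^{\mathrm T}y-\varrho^{1/2}f_+^{\mathrm T}y\to0\quad(y=v,e,f_+,f_-),\qquad \max_{i\geqslant2}|q_i^{\mathrm T}f_\pm|\to0.
$$

The last limit holds because, after removal of the term $i=1$, the spectral measures have atomless limits. Thus $q_i^{\mathrm T}\Phi q_i\to1$ uniformly over $i\geqslant2$, while $q_1^{\mathrm T}\Phi q_1\to1+D$, where $D=\varrho(\lambda_+-1)>0$.

Given the first part of the split, $q_i^{\mathrm T}\tilde\Phi_2^{(j)}q_i$ is an average of $n-m$ independent variables with bounded sixth moments. By (A2), its mean is $q_i^{\mathrm T}\Phi q_i+O(p^{-1/2})$. The probability that any of these $p$ averages differs from its mean by a fixed amount is $O\{p(n-m)^{-3}\}=o(1)$. Hence, in operator norm,

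$$
\hat\Phi=I_p+DM^{-1}\Xi\Xi^{\mathrm T}+o_{\mathrm p}(1),
$$

where the $M$ columns of $\Xi$ are the leading eigenvectors from the $M$ splits.

We have $e^{\mathrm T}v=0$, $(f_+^{\mathrm T}v)(f_+^{\mathrm T}e)=ab/(2c)$ and $\|\Xi^{\mathrm T}\Xi\|\leqslant M$. The Woodbury identity therefore gives

$$
-e^{\mathrm T}\hat\Phi^{-1}v=\frac{\varrho ab}{2c}\,1_M^{\mathrm T}\Big(\frac MDI_M+\Xi^{\mathrm T}\Xi\Big)^{-1}1_M+o_{\mathrm p}(1)\geqslant2d+o_{\mathrm p}(1),
$$

where $d=\varrho abD/\{4c(1+D)\}$. Finally, $p^{1/2}w_{\hat\Phi}=\hat\Phi^{-1}v/(v^{\mathrm T}\hat\Phi^{-1}v)$ and $0<v^{\mathrm T}\hat\Phi^{-1}v\leqslant1+o_{\mathrm p}(1)$. The coordinate $t$ of $w_{\hat\Phi}$ is thus at least $2d+o_{\mathrm p}(1)$, and (A10) completes the proof. □
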